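# A BALANCED NON-LOCAL FILTER FOR EXTRACTING THE ZERO-ENTROPY PART OF A STATIONARY IMAGE

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-Local Means Filter, Similarity Principle, Mixed Noise, Dependent Noise, Entropy, Pinsker σ-field.

**Abstract:** The similarity principle for the Non-Local Means Filter is a law of large numbers over patches known in advance to have the same distribution. We first show that it can fail when all patches are used. For any prescribed bandwidths that are bounded below and negligible compared with the patch side, there are zero-entropy binary images on which the filter, with white Gaussian noise and an unlimited search window, converges to the negative of the image along a sequence of patch sizes. We then change the normalization of the weights and find the limit of the new filter for every stationary image of finite variance, with no noise model and no mixing assumption. Let the patch area tend to infinity at most logarithmically in the image size, and then let the bandwidth tend to infinity. The output converges in mean square to the conditional expectation of the image given its Pinsker σ-field. In this setting a single filter restores every zero-entropy image from any centered additive noise of completely positive entropy. After an affine correction, it also removes mixed Gaussian and impulse noise with any impulse probability below one. Finally, we prove that super-logarithmic patches fail, and that no data-driven bandwidth can replace the last limit for all such images.

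## 1 INTRODUCTION

Our purpose is to find out what a non-local filter can recover when it is told neither which patches are similar nor what the noise is.

We begin with the image and noise models. An image is a random field $v=\{v(i):i\in\mathbb Z^2\}$, observed on $I=\{0,\dots,N-1\}^2$. It is *stationary* if its law is invariant under the translations $(T_iv)(k)=v(i+k)$. A *factor* of $v$ is a field $f(i)=F(T_iv)$ with $F$ measurable. When there is an original image, we call it $u$. The mixed noise model is
$$
v(i)=\begin{cases}\eta(i)&\text{with probability }p,\\ u(i)+\sigma G(i)&\text{with probability }1-p.\end{cases}\tag{1}
$$
Here $G$ is standard white Gaussian noise, and the impulses $\eta(i)$ are i.i.d. with mean $\bar\eta$ and finite variance. All noise variables and choices are independent of each other and of $u$. This is a special case of
$$
v(i)=F(T_iu,T_i\zeta),\qquad \zeta\text{ an i.i.d. field independent of }u.\tag{2}
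$$
Model (2) also contains Poisson noise, impulses occurring in blotches, and stationary Gaussian noise with any spectral density. We call the noise *pixelwise independent* if $v(i)=F(T_iu,\zeta(i))$. Our main theorem does not assume (2).

Several justifications of the Non-Local Means Filter (NL-means) are known. For stationary mixing images, a fixed patch and a shrinking bandwidth, it estimates the conditional mean of a pixel given the rest of its patch (Buades et al., 2005). Any noise that can be predicted from the neighbors is then kept. Rates for smooth or piecewise smooth images in white noise are given in (Arias-Castro et al., 2012; Jin et al., 2012; Maleki et al., 2012). The universal denoisers of (Weissman et al., 2005; Sivaramakrishnan and Weissman, 2008) accept any signal, but need a known memoryless noise.

Our starting point is the similarity principle of (Li et al., 2011; Hu et al., 2012, 2016). Hu et al. define similarity of patches as equality of their distributions, and prove that the weighted mean over similar patches converges. The definition makes sense for any noise. The theorems, however, take the set of similar patches as given, and the other patches are dismissed on the heuristic ground that their weights are small. It is not clear that this set can be found, since each patch is observed only once.

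Ergodic theory suggests what may be possible. An integrable signal of zero entropy is determined by its sum with an integrable noise of completely positive entropy (Furstenberg, 1967; for fields see Bułatek et al., 2005). The filter obtained there depends on the laws involved. Lalley and Nobel (2006) average over matching time windows to remove bounded independent noise from deterministic dynamics.

In this paper, we first (cf. Section 2) extend the definition of similarity to all stationary images, and show that the heuristic above is false for NL-means. We then (cf. Section 3) define a balanced filter for which it is true. Our main result, Theorem 3.1, identifies the limit of this filter for every stationary image of finite variance. To our knowledge, no patch-based filter had been shown to compute this limit. Section 4 treats the parameters, and Section 5 contains the proofs.

## 2 SIMILARITY AND A COUNTEREXAMPLE FOR NON-LOCAL MEANS

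For odd $d\ge3$, let $B=\{k\in\mathbb Z^2:0<|k|_\infty\le(d-1)/2\}$. The patch at $i$, without its center, is $V_i=(v(i+k))_{k\in B}$. Let $g$ be the density of $\mathcal N(0,h^2\mathrm{Id})$ on $\mathbb R^B$. With a $D\times D$ search window $\mathcal N_i(D)$ centered at $i$, NL-means is
$$
\mathrm{NL}(v)(i)=\frac{\sum_{j\in\mathcal N_i(D)}g(V_i-V_j)\,v(j)}{\sum_{j\in\mathcal N_i(D)}g(V_i-V_j)}.\tag{3}
$$
These are the weights $w^0$ of (Hu et al., 2012), with a uniform patch norm and *bandwidth* $h=\sigma_r\sqrt{d^2-1}$.

We recall some notions of entropy theory (Conze, 1972; Glasner et al., 2000). The entropy of a finite-valued stationary field $a$ is
$$
\bar H(a)=\lim_{Q}H(a_Q)/|Q|=\inf_Q H(a_Q)/|Q|,
$$
where $Q$ runs over growing squares and $a_Q$ is the restriction of $a$ to $Q$. Let $X$ be a stationary field. The events $\{a(0)=1\}$, where $a$ is a binary factor of $X$ with $\bar H(a)=0$, form a translation invariant σ-field. It is the *Pinsker σ-field* $\Pi(X)$. All σ-fields are taken modulo null sets.

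The field $X$ has *zero entropy* if $\Pi(X)=\sigma(X)$, and *completely positive entropy* if $\Pi(X)$ is trivial. Periodic and quasi-periodic images have zero entropy. So do finite-valued images with $e^{o(d^2)}$ different $d\times d$ patches.

**Definition 2.1.** Two patches of a stationary image $v$ are *similar* if their conditional laws given $\Pi(v)$ coincide. The *zero-entropy part* of a square integrable factor $f$ of $v$ is the factor
$$
f^\Pi(i)=\mathbb E[f(i)\mid\Pi(v)].
$$

This definition refers to $v$ alone. It relates to the noise models as follows.

**Proposition 2.1.**

(a) *In model (2) with $u$ stationary, $f^\Pi(i)=\mathbb E[f(i)\mid\Pi(u)]$. If $u$ has zero entropy, this is $\mathbb E[f(i)\mid u]$.*

(b) *Let $v=u+n$, where $u$ and $n$ are jointly stationary with finite variances. If $u$ has zero entropy, and $n$ is centered with completely positive entropy, then $v^\Pi=u$.*

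By (a), when $u$ has zero entropy, Definition 2.1 is the definition of Hu et al. (2012), in which $u$ is held fixed.

One might expect NL-means with large patches to restore such images, at least in white Gaussian noise. Let $\mathcal M$ be the compact space of stationary laws on $\{0,1\}^{\mathbb Z^2}$, with the weak topology.

**Theorem 2.2.** *Fix $\sigma\ge0$ and bandwidths $h=h_d$ with $\inf_dh_d>0$ and $h_d/d\to0$. For a dense $G_\delta$ set of laws in $\mathcal M$, the image $u$ is ergodic, has zero entropy, and satisfies, with $v=u+\sigma G$,*
$$
\liminf_{d\to\infty}\ \mathbb E\Big|\lim_{D\to\infty}\mathrm{NL}(v)(0)-(1-u(0))\Big|=0.
$$

The condition $h_d/d\to0$ means $\sigma_r\to0$, and every constant $h$ is allowed. The cause of the failure is that a few unusually clean patches attract the weights of nearly all pixels, so their centers are copied over the whole image. A loss of quality for large search windows was observed experimentally in (Postec et al., 2013).

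## 3 BALANCED NON-LOCAL FILTER

From now on $d\le N$, and patches at the boundary of $I$ are completed periodically. For arrays on $I$, put $\langle a,b\rangle=N^{-2}\sum_ia(i)b(i)$ and $\|a\|^2=\langle a,a\rangle$.

The *Balanced Non-Local Filter* is defined by
$$
Wa(i)=\sum_{j\in I}w(i,j)a(j),\qquad
w(i,j)=\int_{\mathbb R^B}\frac{g(y-V_i)\,g(y-V_j)}{\sum_{k\in I}g(y-V_k)}\,dy.\tag{4}
$$
The restored image is $Wv$. Without the denominator, the integral would be an NL-means weight of bandwidth $\sqrt2h$. With it, $w$ is symmetric and its rows sum to one, so every patch receives total weight one.

The integral need not be computed. Draw an independent standard white Gaussian image $Z$ on $I$, with patches $Z_i$, and set
$$
\widetilde Wa(i)=\frac{\sum_{j\in I}g(V_i+hZ_i-V_j)\,a(j)}{\sum_{j\in I}g(V_i+hZ_i-V_j)}.\tag{5}
$$
Then $W$ is the mean of $\widetilde W$ over $Z$. Thus (5) is NL-means with noise added to the reference patch, and has the same cost.

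Doubly stochastic weights, obtained by Sinkhorn scaling, were advocated in (Milanfar, 2013; Landa et al., 2021). The ratio in (5) is the posterior mean under the empirical law of the patches, which also appears in patch-based diffusion models (Kamb and Ganguli, 2025; Qiu et al., 2026). Our contribution is the following limit theorem.

**Theorem 3.1.** *Let $v$ be any stationary real field with finite variance, and $f$ a square integrable factor of $v$. Let $d=d_N\to\infty$.*

(a) *For every $h>0$,*
$$
\lim_{N\to\infty}\mathbb E\,\frac1{N^2}\sum_{i,j\in I}w(i,j)\,|f^\Pi(i)-f^\Pi(j)|^2=0.
$$

(b) *If moreover $d^2=O(\log N)$, then*
$$
\lim_{h\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\|Wf-f^\Pi\|^2=0,\tag{6}
$$
*and the same holds for $\widetilde W$.*

In (a), $f(i)$ may be any bounded function of a fixed-size patch at $i$. So the weights concentrate on patches that are nearly similar in the sense of Definition 2.1. This holds even when the laws to be distinguished have the same means and variances.

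Part (b) is the similarity principle with all patches used. For $f=v$, it says that the filter computes the zero-entropy part of the image. For $f(i)=\mathbf 1\{v(i)\le t\}$, it says that the weighted histogram at $i$ estimates the whole conditional law of $v(i)$. In the situation of Proposition 2.1(b), it solves Furstenberg's filtering problem with one explicit filter that depends on neither law.

For pixelwise independent noise, the limit in $h$ is not needed.

**Theorem 3.2.** *Let $u$ be stationary with zero entropy, let the noise be pixelwise independent, and let $v$ and $f(i)=\varphi(v(i))$ have finite variances. If $d\to\infty$ and $d^2=o(\log N)$, then for every $h>0$,*
$$
\lim_{N\to\infty}\mathbb E\big\|Wf-\mathbb E[f\mid u]\big\|^2=0,
$$
*and the same holds for $\widetilde W$.*

In particular, the balanced filter restores the images of Theorem 2.2.

**Corollary 3.3.** *In model (1), let $p<1$ and let $u$ be stationary with finite variance. In the limit of Theorem 3.1(b), $(Wv-p\bar\eta)/(1-p)$ converges to $\mathbb E[u\mid\Pi(u)]$. It converges to $u$ if and only if $u$ has zero entropy.*

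This follows from Proposition 2.1(a), since $\mathbb E[v\mid u]=(1-p)u+p\bar\eta$. The weights use no impulse detector. The numbers $p$ and $\bar\eta$ enter only in the final affine correction.

## 4 CHOICES OF PARAMETERS

We first show that the order $\log N$ for the patch area in Theorem 3.1(b) cannot be increased.

**Theorem 4.1.** *Let $v$ be stationary with finite variance. If $d^2/\log N\to\infty$, then $\mathbb E\|Wv-v\|^2\to0$ for every $h>0$.*

With such patches the filter removes nothing. A related memorization effect in diffusion models is studied in (Hunt et al., 2026).

One would also like to choose $h$ from the data, so as to replace (6) by a single limit. No filter can achieve this for all noises of the form (2).

**Theorem 4.2.** *There are no maps $\Phi_N:\{0,1\}^I\to\mathbb R^I$ such that $\mathbb E\|\Phi_N(v)-v^\Pi\|^2\to0$ for every ergodic binary image $v$ of the form (2) with $u$ stationary of zero entropy.*

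This is in the spirit of the impossibility results of Ornstein and Weiss (2007).

## 5 PROOFS

We write MI for mutual information and use its standard properties (Cover and Thomas, 2006). In particular, if $Z$ is a standard Gaussian vector independent of $X$, then
$$
\mathrm{MI}(X;X+hZ)\le \mathbb E|X|^2/(2h^2).\tag{7}
$$

### 5.1 Lemmas on the Pinsker σ-field

The first two lemmas are classical in substance (Glasner et al., 2000), and the device of conditionally independent copies is that of (Lemańczyk et al., 2000). The third is a variant of Furstenberg's filtering theorem. The fourth is close to the mixing theorem of (Rudolph and Weiss, 2000). We prove them in the form needed, without ergodicity.

**Lemma 5.1.** *Let $(X,x)$ be jointly stationary, with $x$ real and finite-valued. Suppose that $\mathrm{MI}(a_Q;x_Q)=o(|Q|)$ for every finite-valued factor $a$ of $X$. Then $\psi=\mathbb E[x(0)\mid X]$ is $\Pi(X)$-measurable.*

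*Proof.* Fix a square $Q\ni0$ and tile a large square $\Lambda$ by translates of $Q$. By subadditivity,
$$
H(x_\Lambda\mid a_\Lambda)/|\Lambda|\le H(x_Q\mid a_Q)/|Q|.
$$
The left side tends to $\bar H(x)$ by assumption, so $H(x_Q\mid a(0))\ge|Q|\bar H(x)$. Letting $\sigma(a(0))$ increase to $\sigma(X)$ gives $H(x_Q\mid X)\ge|Q|\bar H(x)$. Hence $\mathrm{MI}(x_Q;X)=o(|Q|)$.

Let $x^1,\dots,x^M$ be conditionally independent copies of $x$ given $X$. They are jointly stationary with $X$, and
$$
\mathrm{MI}(x^1_Q,\dots,x^M_Q;X)\le M\,\mathrm{MI}(x_Q;X).
$$
Take $t$ with $\mathbb P(\psi=t)=0$, and let $a$ be the factor of $X$ with $a(0)=\mathbf 1\{\psi>t\}$. Then
$$
H(a_Q)\le M\,\mathrm{MI}(x_Q;X)+|Q|\,H\big(a(0)\mid x^1(0),\dots,x^M(0)\big).
$$
Divide by $|Q|$, let $Q$ grow, and then let $M\to\infty$. The mean of the $x^m(0)$ tends to $\psi$, so Fano's inequality gives $\bar H(a)=0$. Thus $\{\psi>t\}\in\Pi(X)$ for a dense set of $t$. ∎

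**Lemma 5.2.**

(a) *If $y$ is a factor of a stationary field $X$ and $\phi\in L^2(\sigma(y))$, then $\mathbb E[\phi\mid\Pi(X)]=\mathbb E[\phi\mid\Pi(y)]$.*

(b) *If $\zeta$ is i.i.d. and independent of a stationary field $u$, then $\Pi(u,\zeta)=\Pi(u)$.*

*Proof.* (a) Let $x$ be a binary factor of $X$ with $\bar H(x)=0$. By Lemma 5.1 applied to $(y,x)$, the variable $\mathbb E[x(0)\mid y]$ is $\Pi(y)$-measurable. So $\phi-\mathbb E[\phi\mid\Pi(y)]$ is orthogonal to $x(0)$. Since $\Pi(y)\subset\Pi(X)$, the claim follows.

(b) Let $x$ be a binary factor of $(u,\zeta)$ with $\bar H(x)=0$. Tile $\Lambda$ by translates of $Q\ni0$. The blocks of $\zeta$ are independent given $u$, so
$$
\frac{|\Lambda|}{|Q|}\,\mathrm{MI}(x(0);\zeta_Q\mid u)\le\mathrm{MI}(x_\Lambda;\zeta_\Lambda\mid u)\le H(x_\Lambda)=o(|\Lambda|).
$$
As $Q$ is arbitrary, $x(0)$ is independent of $\zeta$ given $u$. Being a function of $(u,\zeta)$, it is a function of $u$. ∎

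*Proof of Proposition 2.1.* For (a), apply both parts of Lemma 5.2 with $X=(u,\zeta)$. For (b), take $X=(u,n)$. Then $u(0)$ is $\Pi(X)$-measurable, and two uses of Lemma 5.2(a) give
$$
v^\Pi(0)=\mathbb E[v(0)\mid\Pi(X)]=u(0)+\mathbb E[n(0)\mid\Pi(n)]=u(0).\qquad∎
$$

The next lemma says that no amount of white noise erases $\Pi(v)$.

**Lemma 5.3.** *Let $v$ be stationary and $y=v+hZ$, where $h>0$ and $Z$ is independent standard white Gaussian noise on $\mathbb Z^2$. Then $\Pi(v)\subset\sigma(y(k):k\ne0)$.*

*Proof.* For a finitely supported real array $t$, Lemma 5.2 with $X=(v,Z)$ gives
$$
\mathbb E[e^{\mathrm it\cdot y}\mid\Pi(y)]=\mathbb E[e^{\mathrm it\cdot y}\mid\Pi(v)]=e^{-h^2|t|^2/2}\,\mathbb E[e^{\mathrm it\cdot v}\mid\Pi(v)].
$$
The last conditional expectation is therefore a function of $y$. The variables $e^{\mathrm it\cdot v}$ span a dense subspace of $L^2(\sigma(v))$. Hence each $m\in L^2(\Pi(v))$ can be written $m=F(y(0),(y(k))_{k\ne0})$.

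Given $v$ and $(Z(k))_{k\ne0}$, the variable $y(0)$ has a positive density. By Fubini's theorem, for almost every constant $c$ we have $m=F(c,(y(k))_{k\ne0})$ almost surely. ∎

Conversely, a small amount of information per pixel predicts nothing beyond $\Pi(v)$.

**Lemma 5.4.** *Let $\xi$ be a bounded factor of a stationary field $v$, with $\xi^\Pi=0$. Along a sequence $N\to\infty$, let $x^N$ be random arrays in $[-1,1]^I$ with $\mathrm{MI}(x^N;v)=o(N^2)$. Then $\mathbb E\langle\xi,x^N\rangle\to0$.*

*Proof.* By rounding, we may assume that the values of $x^N$ lie in a fixed finite set. Extend $x^N$ by zero, and let $U$ be an independent uniform point of $I$. Every subsequence has a further subsequence along which $(T_Uv,T_Ux^N)$ converges in law to a stationary pair $(v,x)$.

The law of $T_Uv$ does not depend on $N$. Approximating in $L^1$ by continuous functions, we see that $\mathbb E[F(T_Uv)K(T_Ux^N)]\to\mathbb E[F(v)K(x)]$ for every bounded measurable $F$ and every $K$ depending on finitely many pixels. In particular $\mathbb E\langle\xi,x^N\rangle\to\mathbb E[\xi(0)x(0)]$.

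Let $a$ be a finite-valued factor of $v$, and $Q$ a square. Apply subadditivity to each of the $|Q|$ lattice tilings by translates of $Q$, and average:
$$
\begin{aligned}
N^2\bar H(a)-\mathrm{MI}(x^N;v)&\le H(a_I\mid x^N)\\
&\le\frac1{|Q|}\sum_{i\in I}H(a_{i+Q}\mid x^N_{i+Q})+O(N)\\
&\le\frac{N^2}{|Q|}H\big((T_Ua)_Q\mid(T_Ux^N)_Q\big)+O(N).
\end{aligned}
$$
The last step drops the conditioning on $U$. In the limit, $H(a_Q\mid x_Q)\ge|Q|\bar H(a)$, so $\mathrm{MI}(a_Q;x_Q)=o(|Q|)$. By Lemma 5.1, $\mathbb E[x(0)\mid v]$ is $\Pi(v)$-measurable. Hence $\mathbb E[\xi(0)x(0)]=0$. ∎

### 5.2 The Convergence Theorems

Fix the image. Let $J$ be uniform on $I$, and let $Y$ be $V_J$ plus independent noise of density $g$. Write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation over $(J,Y)$. The density of $Y$ is $q(y)=N^{-2}\sum_jg(y-V_j)$. Bayes' formula gives, for any array $a$,
$$
\langle a,Wa\rangle=\mathbb E_*\big(\mathbb E_*[a(J)\mid Y]\big)^2,\tag{8}
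$$
$$
\langle a,a-Wa\rangle=\min_F\mathbb E_*\big(a(J)-F(Y)\big)^2=\frac1{2N^2}\sum_{i,j}w(i,j)|a(i)-a(j)|^2.\tag{9}
$$
In particular $0\le W\le\mathrm{Id}$.

Put $m=f^\Pi$, $\xi=f-m$ and $\mu=\mathbb Ev(0)^2$. By Jensen's inequality and orthogonality,
$$
\begin{aligned}
\|Wf-m\|^2\le\mathbb E_Z\|\widetilde Wf-m\|^2&=\mathbb E_*\big(\mathbb E_*[f(J)\mid Y]-m(J)\big)^2\\
&=\langle m,m-Wm\rangle+\langle\xi,W\xi\rangle.
\end{aligned}\tag{10}
$$

*Proof of Theorem 3.1(a).* Let $\epsilon>0$. By Lemma 5.3, there is a bounded function $F$ of finitely many $y(k)$, $k\ne0$, with $\mathbb E(m(0)-F)^2\le\epsilon$. For large $N$ these $k$ lie in $B$, so $F$ can be used in the minimum in (9). Only $O(N)$ values of $J$ are affected by the periodic completion. Hence $\mathbb E\langle m,m-Wm\rangle\le\epsilon+O(1/N)$. ∎

It remains to bound the last term of (10). The map $\xi\mapsto\langle\xi,W\xi\rangle^{1/2}$ is a seminorm bounded by $\|\xi\|$. By truncating and rescaling $f$, we may therefore assume $|\xi|\le1$. Put
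$$
A(y)=N^{-2}\sum_jg(y-V_j)\xi(j).
$$
Then $|A|\le q$, and by (8), $\langle\xi,W\xi\rangle=\int A^2/q$.

*Proof of Theorem 3.1(b).* Let $d^2\le C\log N$. We replace $A/q$ by a function with a short description, and then apply Lemma 5.4.

*Step 1: subsampling.* We use a truncation argument as in (Chatterjee and Diaconis, 2018). Draw independent uniform pixels $J_1,\dots,J_N$. Define $A_1,q_1$ like $A,q$, but averaging over these $N$ pixels only.

Let $\ell_j(y)=g(y-V_j)/q(y)$, whose mean over $j$ is one. Split $\ell_j$ according to whether $\ell_j\le\sqrt N$. The lower part has second moment at most $\sqrt N$. Thus, in expectation over the sample,
$$
\mathbb E\int|A_1-A|\le N^{-1/4}+2\,\mathbb P_*\big(\ell_J(Y)>\sqrt N\big).
$$
The same bound holds for $q_1-q$.

By (7), $\mathbb E_*\log\ell_J(Y)=\mathrm{MI}(J;Y)\le d^2\|v\|^2/(2h^2)$. The negative part of $\log\ell_J(Y)$ has mean at most $\mathbb E_*[1/\ell_J(Y)]=1$. Apply Markov's inequality to the positive part and average over $v$. This gives
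$$
\mathbb E\int\big(|A_1-A|+|q_1-q|\big)\le4C\mu/h^2+o(1).\tag{11}
$$

*Step 2: rounding.* Round the coordinates of the sampled patches and the sampled values of $\xi$ towards zero, to multiples of $1/N$. Call the resulting list $\mathcal D$, and let $A_2,q_2$ be the corresponding functions. Since $\int|g(y-a)-g(y-b)|\,dy\le|a-b|/h$, the bound (11) also holds for $A_2,q_2$.

The list has $Nd^2$ entries. Each has entropy $O(\log N)$, because $\mu<\infty$. So $H(\mathcal D)=o(N^2)$.

The function $F_2=A_2/q_2$ is determined by $\mathcal D$ and satisfies $|F_2|\le1$. Moreover,
$$
q\,|F_2-A/q|\le|q-q_2|+|A_2-A|.\tag{12}
$$

*Step 3: counting information.* Let $x^N(i)=F_2(V_i+hZ_i)$, with $Z$ as in (5) and independent of the sample. Then $\mathbb E\langle\xi,x^N\rangle=\mathbb E\int AF_2$. By (11), (12) and $|A|\le q$,
$$
\mathbb E\langle\xi,W\xi\rangle\le\mathbb E\langle\xi,x^N\rangle+4C\mu/h^2+o(1).\tag{13}
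$$
The array $x^N$ is a function of $\mathcal D$ and $(v+hZ)_I$. By (7),
$$
\mathrm{MI}(x^N;v)\le N^2\mu/(2h^2)+o(N^2).\tag{14}
$$

Suppose that $\limsup_N\mathbb E\langle\xi,W\xi\rangle>\epsilon>0$ for a sequence $h_k\to\infty$. Choose $N_k\to\infty$ such that $\mathbb E\langle\xi,W\xi\rangle>\epsilon$ at $(h_k,N_k)$, and such that the error terms in (13) and (14) are at most $1/k$ and $N_k^2/k$. Then $\mathrm{MI}(x^{N_k};v)=o(N_k^2)$, while $\liminf_k\mathbb E\langle\xi,x^{N_k}\rangle\ge\epsilon$. This contradicts Lemma 5.4. Together with (10) and part (a), this proves (6). ∎

*Proof of Theorem 3.2.* By Proposition 2.1(a), $m=\mathbb E[f\mid u]$. By (10) and Theorem 3.1(a), it suffices to show that $\mathbb E\int|A|\to0$.

Given $u$ and $(\zeta(k))_{k\ne j}$, the variable $\xi(j)$ is centered. If $j'$ lies outside the $d\times d$ window of $j$, then $V_j$, $V_{j'}$ and $\xi(j')$ do not involve $\zeta(j)$. So the terms $j$ and $j'$ of $A(y)$ are orthogonal. With $s=d^2-1$, it follows that
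$$
\mathbb E\int A^2\le\frac{d^2}{N^2}\int g^2=\frac{d^2}{N^2}(4\pi h^2)^{-s/2}.
$$
The ball $\{|y|^2\le Rs\}$ has volume at most $(2\pi eR)^{s/2}$. Use the Cauchy–Schwarz inequality inside it, and $|A|\le q$ with Markov's inequality outside it:
$$
\mathbb E\int|A|\le\frac dN\Big(\frac{eR}{2h^2}\Big)^{s/4}+\frac{\mu+h^2}{R}.
$$
Let $N\to\infty$, and then $R\to\infty$. ∎

*Proof of Theorem 4.1.* Fix the image and extend it periodically. Extend $Y$ to the field $Y(k)=v(J+k)+hZ(k)$, $k\in\mathbb Z^2$, with independent $Z(k)$. This field is stationary under $\mathbb P_*$.

Let $Q=\{0,\dots,(d-1)/2\}^2$, and expand $\mathrm{MI}(J;Y_Q)\le2\log N$ by the chain rule. The term of pixel $k$ is the differential entropy of $Y(k)$ given the earlier pixels, minus that of $hZ(k)$. The earlier pixels all lie in $k+B$, and further conditioning decreases entropy. By stationarity,
$$
\mathrm{MI}\big(J;Y(0)\mid Y_B\big)\le8d^{-2}\log N\to0.
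$$

Let $J'$ be a conditionally independent copy of $J$ given $Y_B$. Then $(J,J')$ has law $w(i,j)/N^2$. By Pinsker's inequality and the triangle inequality, the information above is at least
$$
\tfrac18\,\mathbb E_*\big\|\mathcal N(v(J),h^2)-\mathcal N(v(J'),h^2)\big\|_{L^1}^2.
$$
So $v(J)-v(J')\to0$ in probability. After averaging over the image, both variables have the law of $v(0)$, so the convergence holds in $L^2$. We conclude by (9) and $\|v-Wv\|^2\le\langle v,v-Wv\rangle$. ∎

### 5.3 The Negative Results

We recall a standard category argument (Parthasarathy, 1961). Given $P\in\mathcal M$, tile the plane by $L\times L$ squares with a uniform random offset, and fill the tiles with independent samples from $P$. Call the result a *mosaic*. It has the form (2), with $u$ the periodic grid. It is ergodic, being a factor of the product of an ergodic field and an i.i.d. field. Its law tends to $P$ as $L\to\infty$.

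By the ergodic theorem, repeating a large typical block approximates any ergodic law by a *periodic law*, that is, the law of a uniform translate of a periodic pattern. So mosaics and periodic laws are both dense in $\mathcal M$.

The ergodic laws are the extreme points of $\mathcal M$, and so form a $G_\delta$ set. The laws of zero entropy also form a $G_\delta$ set, because $\bar H$ is upper semicontinuous. Both sets contain the periodic laws. Their intersection $\mathcal R$ is therefore a dense $G_\delta$ set.

*Proof of Theorem 4.2.* Suppose that the maps $\Phi_N$ exist. The sets
$$
\mathcal C_M=\{P\in\mathcal M:\ \mathbb E_P\|\Phi_N(v)-v\|^2\le1/10\text{ for all }N\ge M\}
$$
are closed. They cover $\mathcal R$, since there we may take $v=u$, and then $v^\Pi=v$. By Baire's theorem, some $\mathcal C_M$ contains a nonempty open subset of $\{P:\operatorname{Var}_Pv(0)>1/5\}$, and hence a mosaic from this set.

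For a mosaic, $v^\Pi$ is the constant $\mathbb Ev(0)$ by Proposition 2.1(a). So $\mathbb E\|\Phi_N(v)-v\|^2\to\operatorname{Var}v(0)>1/5$, a contradiction. ∎

*Proof of Theorem 2.2.* Put $\beta=1/(h_d^2+\sigma^2)$ and $\lambda=\beta d^2$. Then $\lambda\to\infty$, and $\beta\le\beta_0$ for a constant $\beta_0$ with $\beta_0\sigma^2<1$.

*Step 1: reduction to density.* Let $u$ have law $P\in\mathcal M$. Let $u'$ be an independent copy, and write $\mathbb E'$ for expectation over it. Define
$$
S_d=\frac{\mathbb E'\big[u'(0)\,e^{-\beta|V_0-u'_B|^2/2}\big]}{\mathbb E'\big[e^{-\beta|V_0-u'_B|^2/2}\big]}.
$$
If $P$ is ergodic, then $\mathrm{NL}(v)(0)\to S_d$ almost surely as $D\to\infty$. To see this, apply the ergodic theorem to both sums in (3) for a countable dense set of values of $V_0$. The convergence extends to all values because $g$ is Lipschitz. Integrating out the Gaussian noise of the competing patch gives $S_d$.

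For fixed $d$, the quantity $\mathbb E|S_d-(1-u(0))|$ is continuous in $P$. So the set $\mathcal U_k$ of laws for which it is less than $1/k$ for some $d\ge k$ is open. If each $\mathcal U_k$ is dense, then $\mathcal R\cap\bigcap_k\mathcal U_k$ is the required set.

*Step 2: construction.* Let $x$ be a uniform translate of an $L$-periodic binary pattern. Put $\kappa=(1-\beta_0\sigma^2)/4$. Choose $\delta>0$ and then $\gamma>0$, both as small as we wish, with
$$
\delta\le\kappa e^{-\beta_0},\qquad \gamma\le\frac1{10L^2},\qquad\sqrt\gamma+9\gamma<c:=\tfrac12\delta\kappa e^{-\kappa\beta_0}.
$$
Let $d$ be large, and let $o$ be uniform on $\{0,\dots,2d-1\}^2$. Let $\rho(k)$ be the sup-distance from $k$ to $o+2d\mathbb Z^2$. Given $o$, take independent bits $b(k)$ as follows:

- $b(k)=1$ if $\rho(k)\le\gamma d$ (the *spots*);
- $b(k)=0$ if $\gamma d<\rho(k)\le(d-1)/2$;
- $b(k)$ is Bernoulli with parameter $\delta$ otherwise (the *dusty* pixels).

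With $(o,b)$ independent of $x$, set $u=x+b \bmod 2$. A $d\times d$ window meets at most one spot, and a spot has at most $9\gamma^2d^2$ pixels. The field $u$ is stationary and $\mathbb P(u(0)\ne x(0))\le\delta+3\gamma^2$. So its law is as close to that of $x$ as we wish, uniformly in large $d$.

Divide the weights in $S_d$ by the weight of the pattern $x$. The weight of $u'$ becomes
$$
R=\exp\Big(-\beta\sum_{k\in\Gamma}\Delta(k)\Big),\qquad\Gamma=\{k\in B:u'(k)\ne x(k)\},
$$
where $\Delta(k)=\frac12-b(k)+(2x(k)-1)\sigma G(k)$. With $\mathcal B=\{u'(0)=x(0)\}$, we have
$$
|S_d-(1-x(0))|=\mathbb E'[R\mathbf 1_{\mathcal B}]\,/\,\mathbb E'R.\tag{15}
$$

*Step 3: the numerator.* Given $(x,o)$, the $\Delta(k)$ are independent, and
$$
\mathbb E[e^{-\beta\Delta(k)}\mid x,o]=e^{-\beta(1-\beta\sigma^2)/2}\,\mathbb E[e^{\beta b(k)}\mid o].
$$
The first factor is at most $e^{-2\kappa\beta}$. The second equals $e^\beta$ on a spot, and elsewhere is at most $1+\delta(e^\beta-1)\le e^{\kappa\beta}$. Therefore
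$$
\mathbb E[R\mid x,o,x',o',b']\le e^{9\gamma^2\lambda}\,e^{-\kappa\beta|\Gamma|}.
$$

On $\mathcal B$, either $\rho'(0)>\gamma d$ or $x'\ne x$.

- In the first case, the window at $0$ contains $\rho'(0)$ full rows or columns of dusty pixels of $u'$.
- In the second case, $x'$ differs from $x$ in every $L\times L$ square. It thus differs from $x$ at no fewer than $\lfloor d/L\rfloor^2-1-9\gamma^2d^2$ pixels of $B$ outside the spots of $u'$.

In both cases, given $(x,x',o')$, at least $\gamma d^2/2$ pixels belong to $\Gamma$ independently, each with probability at least $\delta$. Since $1-\delta(1-e^{-\kappa\beta})\le e^{-2c\beta}$, we obtain
$$
\mathbb E\,\mathbb E'[R\mathbf 1_{\mathcal B}]\le e^{(9\gamma^2-c\gamma)\lambda}.\tag{16}
$$

*Step 4: the denominator.* The event $\mathcal A=\{x'=x,\ \rho'(0)\le\gamma^2d\}$ has $\mathbb P'$-probability at least $\gamma^4/(4L^2)$. On $\mathcal A$, the set $\Gamma$ is covered by one spot and at most $2\gamma^2d^2$ dusty pixels. So $|\Gamma|\le11\gamma^2d^2$.

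The variable $K=\mathbb E'\big[\sum_{k\in\Gamma}|\Delta(k)|\ \big|\ \mathcal A\big]$ thus has mean at most $11(1+\sigma)\gamma^2d^2$. Except with probability $11(1+\sigma)\sqrt\gamma$, we have $K\le\gamma^{3/2}d^2$. Jensen's inequality then gives
$$
\mathbb E'R\ge\frac{\gamma^4}{4L^2}\,e^{-\gamma^{3/2}\lambda}.\tag{17}
$$

Combining (15), (16) and (17),
$$
\mathbb E|S_d-(1-u(0))|\le\delta+3\gamma^2+11(1+\sigma)\sqrt\gamma+\frac{4L^2}{\gamma^4}\,e^{-\gamma(c-\sqrt\gamma-9\gamma)\lambda}.
$$
The last term tends to $0$ as $d\to\infty$, and the others are as small as we wish. Every periodic law therefore lies in the closure of $\mathcal U_k$, so $\mathcal U_k$ is dense. ∎

## 6 CONCLUSIONS

We have shown that similarity of patches has a meaning for every stationary image, namely equality of conditional laws given the Pinsker σ-field. NL-means can miss the similar patches, even for a zero-entropy image in white Gaussian noise. For stationary images of finite variance, the balanced filter finds them without a noise model, and in the limit (6) it computes the zero-entropy part of the image. The logarithmic order of the patch area cannot be increased, and the second limit cannot be removed in general.

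These results are asymptotic. We give no rate of convergence, and we make no claim about performance on natural images of ordinary size.

## REFERENCES

Arias-Castro, E., Salmon, J., and Willett, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.*, 5.

Buades, A., Coll, B., and Morel, J.-M. (2005). A review of image denoising algorithms, with a new one. *Multiscale Model. Simul.*, 4.

Bułatek, W., Lemańczyk, M., and Lesigne, E. (2005). On the filtering problem for stationary random $\mathbb Z^2$-fields. *IEEE Trans. Inform. Theory*, 51.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*, 28.

Conze, J.-P. (1972). Entropie d'un groupe abélien de transformations. *Z. Wahrsch. Verw. Gebiete*, 25.

Cover, T. and Thomas, J. (2006). *Elements of Information Theory*. Wiley, 2nd edition.

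Furstenberg, H. (1967). Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Math. Systems Theory*, 1.

Glasner, E., Thouvenot, J.-P., and Weiss, B. (2000). Entropy theory without a past. *Ergodic Theory Dynam. Systems*, 20.

Hu, H., Li, B., and Liu, Q. (2012). Non-local filter for removing a mixture of Gaussian and impulse noises. In *VISAPP*.

Hu, H., Li, B., and Liu, Q. (2016). Removing mixture of Gaussian and impulse noise by patch-based weighted means. *J. Sci. Comput.*, 67.

Hunt, H., Kamb, M., and Ganguli, S. (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.

Jin, Q., Grama, I., and Liu, Q. (2012). Convergence theorems for the non-local means filter. arXiv:1211.6143.

Kamb, M. and Ganguli, S. (2025). An analytic theory of creativity in convolutional diffusion models. In *ICML*.

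Lalley, S. and Nobel, A. (2006). Denoising deterministic time series. *Dyn. Partial Differ. Equ.*, 3.

Landa, B., Coifman, R., and Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.*, 3.

Lemańczyk, M., Parreau, F., and Thouvenot, J.-P. (2000). Gaussian automorphisms whose ergodic self-joinings are Gaussian. *Fund. Math.*, 164.

Li, B., Liu, Q., Xu, J., and Luo, X. (2011). A new method for removing mixed noises. *Sci. China Inf. Sci.*, 54.

Maleki, A., Narayan, M., and Baraniuk, R. (2012). Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.*, 33.

Milanfar, P. (2013). Symmetrizing smoothing filters. *SIAM J. Imaging Sci.*, 6.

Ornstein, D. and Weiss, B. (2007). Entropy is the only finitely observable invariant. *J. Mod. Dyn.*, 1.

Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.*, 5.

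Postec, S., Froment, J., and Vedel, B. (2013). Non-Local means est un algorithme de débruitage local. arXiv:1311.3768.

Qiu, H., Kutulakos, K., and Lindell, D. (2026). Efficient and training-free single-image diffusion models. arXiv:2606.04299.

Rudolph, D. and Weiss, B. (2000). Entropy and mixing for amenable group actions. *Ann. of Math.*, 151.

Sivaramakrishnan, K. and Weissman, T. (2008). Universal denoising of discrete-time continuous-amplitude signals. *IEEE Trans. Inform. Theory*, 54.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. (2005). Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory*, 51.
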